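# With free rescaling, quantum models pay for a jump in encoding gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sulimov and Lehmann bound the non-linearity of a quantum model by the spectral range of its data encodings, and observe that range is free when gates can be rescaled and the input is exact. Here we determine what a jump costs in that regime, counting each Pauli encoding gate once whatever its scale. We assume that the input enters only through these gates, that scales are classical parameters and that the output is bounded by 1. Every procedure with $m$ gates mislabels a uniformly random point of a square wave with probability $\Omega(2^{-m}/m^2)$, so phase estimation is optimal up to a factor $O(m^2)$. Bringing the expected output within RMS error $\varepsilon$ of a square wave of fixed height $0<A<1$ takes $\Theta(\log(1/\varepsilon))$ gates if the scales are fixed, $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ if they are drawn at random in advance, and $\Theta(\log\log(1/\varepsilon))$ if they may depend on measured outcomes. At height $A=1$ the last count rises to $(1+o(1))\log_2(1/\varepsilon)$, which fixed scales cannot match. The lower bounds allow arbitrary real scales, and the constructions use noiseless gates with integer scales.

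## 1 Introduction

An encoding gate $e^{-isxP/2}$, with $P$ a Pauli operator, loads an input $x$ at scale $s$. Sulimov and Lehmann [1] charge such a gate its range $|s|$. They prove that ancillas, measurements, feed-forward and classical heads are all limited by the range spent, and that a jump resolved to RMS error $\varepsilon$ needs total range $\Omega(\varepsilon^{-2})$. They also point out that on their hardware a gate costs the same at every scale, and they resolve a jump with shots at scales $1,2,4,\dots$. For exact inputs their bounds then place no limit on what a given number of gates can do. Geometric scales reach error $\varepsilon$ with $O(\log(1/\varepsilon))$ gates, and we ask whether fewer suffice.

The answer depends on what is required of the output. A single predicted label cannot be made much cheaper: failure probability $\delta$ costs $(1+o(1))\log_2(1/\delta)$ gates, however the scales are chosen (Theorem 1). The expected output, which is the quantity studied in [1], behaves differently. If the jump is lower than the bound on the output, then fixed, random and outcome-dependent scales give three different orders of growth, and the last is exponentially smaller than the first (Theorem 2). If the jump has full height, outcome-dependent scales save asymptotically a factor of two over geometric ones, and no more (Theorem 3).

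Earlier work shows that $m$ gates with fixed scales produce at most $3^m$ frequencies [2, 3] and that ternary scales attain this number [4]. Trainable scales [5] and the cost of replacing them by a single scale [6] have also been studied. The closest lower bounds are the frequency counts of Gil Vidal and Theis [2] and of Bessen [7], who showed that estimating a phase to precision $\epsilon$ with a fixed list of powers takes at least $\frac12\log_2(1/2\epsilon)$ queries. Our fixed-scale bound is of that kind. Counting frequencies fails for random or outcome-dependent scales, where one gate already produces infinitely many. The closest constructions are those of Lin and Tong [8] and Wan, Berta and Campbell [9]. They sample evolution times from the Fourier series of a step, which decides a threshold with margin $\gamma$ in $O(\log^2(1/\gamma))$ shots. Corollary 1 gives the optimal gate counts for that task. When range is charged instead, Linden and de Wolf [10] found promise problems on which adaptivity gains a factor of nearly two.

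Several of our tools are borrowed. Randomised binary search over orders of magnitude appears in approximate counting [11], contention resolution [12] and the communication complexity of comparison [13], and we implement it by Horstein's bisection [14]. The random-scale lower bound uses the classical bound on the weights of threshold functions [15], which Håstad showed to be essentially sharp [16]. The matching construction uses a code for private information retrieval [17]. The principle behind Theorem 1, that a thin spectrum obstructs one-sided decay, is known in harmonic analysis [18, 19]. To our knowledge the lower bound of Theorem 1, the random and adaptive cases of Theorem 2, and Theorem 3 are new.

## 2 Results

### 2.1 Gates replace range as the budget

An *$m$-gate procedure* acts on a finite-dimensional register, prepared independently of $x$, for a bounded number of steps. Each step is either an encoding gate $e^{-isxP/2}$ with $s\in\mathbb R$, or an $x$-independent instrument with countably many outcomes. Instruments include unitaries, noise, measurements, resets and random draws. Each step may depend on the earlier outcomes, and every record contains at most $m\ge1$ encoding gates, summed over all shots. The output is a function $F\in[-1,1]$ of the record, and we write $f(x)=\mathbb E_x[F]$.

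We distinguish three ways of choosing the scales.

- **Fixed.** A list $s_1,\dots,s_m$ is given, and each entry is used at most once on every record. Outcomes may still decide which entries are used, in which order and on which qubits.
- **Random.** The list is first drawn at random, and a fixed-scale procedure, which may depend on the draw, is then run.
- **Adaptive.** Each scale may depend on all earlier outcomes.

The target is $Ag$, where $g(x)=\operatorname{sign}(\sin x)$ and $0<A\le1$. Up to a shift of $x$, the square waves of [1] have $A=1$ and $A=0.9$. We write $\|\cdot\|$ for the RMS norm on $[-\pi,\pi]$ and $d(x)=\operatorname{dist}(x,\pi\mathbb Z)$ for the distance to the nearest jump. The letters $c,C$ denote positive absolute constants.

All our lower bounds start from the standard expansion over paths.

**Lemma 1** (Path expansion). *The records of an $m$-gate procedure can be refined so that record $r$ has probability $|a_r(x)|^2$, where*
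$$a_r(x)=\sum_{u\in\{\pm1\}^m}a_{r,u}\,e^{-i\lambda_{r,u}x},\qquad \lambda_{r,u}\in\mathbb R,\qquad \sum_{r,u}|a_{r,u}|^2=1 .$$
*Hence $f(x)=\sum_\omega c_\omega e^{i\omega x}$ with $\sum_\omega|c_\omega|\le2^m$. For fixed scales, $f(x)=\Phi(s_1x,\dots,s_mx)$, where $\Phi(\theta)=\sum_{\nu\in\{0,\pm1\}^m}\Phi_\nu e^{i\nu\cdot\theta}$ satisfies $|\Phi|\le1$ on $\mathbb R^m$.*

### 2.2 Labels cost one gate per bit

For a procedure with output $F=\pm1$, the *label error* is
$$\delta=\frac1{2\pi}\int_{-\pi}^{\pi}\Pr_x[F\ne g(x)]\,dx .$$

**Theorem 1** (Label bound). *Every $m$-gate procedure with output $\pm1$, even with adaptive real scales, has $\delta\ge c\,2^{-m}/m^2$. The fixed scales $1,2,\dots,2^{m-1}$ achieve $\delta\le C\,2^{-m}$.*

The upper bound is ordinary phase estimation. Deciding on which side of one threshold $x$ lies is therefore about as expensive as reading all its leading digits. In particular, the $3^m$ frequencies of a ternary encoding do not improve the exponent of the label error. The bound also applies to single predictions in regression, whose mean-squared error is at least $cA^22^{-m}/m^2$, because a prediction of the wrong sign is off by at least $A$.

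The proof works with amplitudes. Each has only $2^m$ frequencies, so if it is small to the left of a jump it stays small for a distance of about $2^{-m}/m^2$ to the right. We express this as an inequality that is quadratic in the amplitude and independent of where the frequencies lie. It can then be summed over records that use different scales.

### 2.3 Feed-forward on the scale saves exponentially many gates

**Theorem 2** (Three prices for a jump). *Fix $0<A<1$. As $\varepsilon\to0$, the least $m$ for which an $m$-gate procedure has $\|f-Ag\|\le\varepsilon$ is*

1. *$\Theta(\log(1/\varepsilon))$ with fixed scales;*
2. *$\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ with random scales;*
3. *$\Theta(\log\log(1/\varepsilon))$ with adaptive scales.*

*The constants depend only on $A$. The lower bounds hold for real scales and the upper bounds use integer scales. In case 3, one-qubit shots with one encoding gate each suffice.*

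Explicitly, for every $0<A\le1$ the error $\|f-Ag\|$ is at least
$$\frac A\pi\,3^{-m/2},\qquad \exp\!\Big(-\frac{Cm\log(m+1)}{A}\Big),\qquad \exp\!\Big(-\frac{\pi(2^m+1)}{2A}\Big)\tag{1}$$
in the three cases, respectively.

The adaptive procedure does not estimate $x$. It finds only the order of magnitude of $d(x)$, by binary search among $O(\log(1/\varepsilon))$ candidates, and then reads the sign with one more gate. The search sometimes fails, but its outcome probabilities are known functions of $x$, and the last gate can be drawn so as to cancel their effect exactly. The expected output then equals $Ag(x)$ whenever $d(x)\ge\varepsilon^2$.

With random scales, the gain of $\log\log(1/\varepsilon)$ comes from coding. A list of $2q^2$ gates can supply $q$ copies of any one of $q^2$ prescribed scales, so neighbouring scales may differ by a power of $q$ rather than by a constant factor.

The same arguments settle classification with a margin.

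**Corollary 1** (Margin). *As $\gamma\to0$, the number of gates needed to output $g(x)$ with probability at least $2/3$ at every $x$ with $d(x)\ge\gamma$ is $\Theta(\log(1/\gamma)/\log\log(1/\gamma))$ with random scales and $\Theta(\log\log(1/\gamma))$ with adaptive scales.*

### 2.4 A jump of full height allows a factor of two

At $A=1$ errors cannot cancel, since no output can overshoot the target. Theorem 1 then limits the expected output too, and its exponent is attained.

**Theorem 3** (Full height). *Let $\varepsilon_m$ be the infimum of $\|f-g\|$ over $m$-gate procedures with adaptive scales. Then*
$$c\,2^{-m}/m^2\;\le\;\varepsilon_m\;\le\;2^{-m+O(m^{2/3}\log m)} .$$
*The upper bound uses integer scales.*

Adaptive scales thus need $(1+o(1))\log_2(1/\varepsilon)$ gates. Phase estimation with scales $1,2,4,\dots$ uses $2\log_2(1/\varepsilon)+O(1)$. By (1), every choice of fixed scales needs at least $2\log_3(1/\varepsilon)-O(1)\approx1.26\log_2(1/\varepsilon)$.

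## 3 Discussion

Counting range and counting gates rank the same mechanisms differently. When range is charged, one coherent circuit already resolves a jump at the optimal rate [1]. When gates are charged and $A<1$, a single qubit with classical feedback needs exponentially fewer encodings than any circuit whose scales are set in advance, however they were trained.

None of this evades the bounds of [1]. Our procedures still spend range $\Omega(\varepsilon^{-2})$ and need correspondingly precise inputs, although their scales can be kept polynomial in $1/\varepsilon$ (Methods). The doubly exponential accuracy in Theorem 2 concerns the bias, and Theorem 1 shows that individual predictions cannot share it.

The results concern capacity rather than training, and we have not optimised the constants, which are large. We do not know whether the factor $m^2$ in Theorem 1 can be removed. The leading constants in Theorem 2 are also undetermined, as are those for fixed and random scales at full height.

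## 4 Methods

### Proof of Lemma 1 (path expansion)

Pad every record to $m$ gates, using scale 0. Add to the record the index of a pure initial state, all Kraus indices and a final measurement in a basis. Each refined record then has a scalar amplitude. Expand its $j$-th gate as $\sum_{u_j=\pm1}e^{-is_ju_jx/2}(I+u_jP_j)/2$ to obtain the stated form.

Now replace every gate by a measurement of its Pauli operator, whose result does not influence later choices. In this experiment $(r,u)$ has probability $|a_{r,u}|^2$, so these numbers sum to 1. Cauchy–Schwarz gives $\sum_\omega|c_\omega|\le\sum_r(\sum_u|a_{r,u}|)^2\le2^m$.

For fixed scales, replace the angle $s_jx$ of the $j$-th list entry by an arbitrary real $\theta_j$. This is a valid experiment, so its expected output $\Phi(\theta)$ is bounded by 1. Each $\theta_j$ occurs at most once on a record, so its frequencies lie in $\{0,\pm1\}$. ∎

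### Two building blocks

The first is the Fourier sampling of [8, 9]. For a $2\pi$-periodic function write $\|\phi\|_W=\sum_k|\hat\phi(k)|$.

**Lemma 2** (One random gate). *Let $\phi$ be real, continuous and $2\pi$-periodic.*

*(i) If $\|\phi\|_W\le1$, a one-qubit shot with one gate of random integer scale gives an outcome $\pm1$ with mean $\phi(x)$.*

*(ii) If $\phi$ vanishes where $d(x)>h$, with $0<h\le\pi/2$, is bounded by $a$ and has Lipschitz constant at most $a/h$, then $\|\phi\|_W\le3a$.*

*Proof.* (i) Write $\phi(x)=\sum_k|\hat\phi(k)|\cos(kx+\alpha_k)$. Draw $k$ with probability $|\hat\phi(k)|$, apply $R_Y(\alpha_k)R_Y(kx)$ to $|0\rangle$ and measure $Z$. With the remaining probability output a fair sign.

(ii) The set $\{d\le h\}$ occupies a fraction $2h/\pi$ of the period. By Cauchy–Schwarz and Parseval,
$$\|\phi\|_W^2\le\Big(\sum_k\frac1{1+h^2k^2}\Big)\big(\|\phi\|^2+h^2\|\phi'\|^2\big)\le\Big(1+\frac\pi h\Big)\frac{4a^2h}{\pi}\le6a^2 .\qquad∎$$

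Put $h_y=\frac\pi2\,2^{-y}$, and define the *level* $t=t(x)\ge0$ of an input by $d(x)=h_t$. The inputs with $t>n$ form a fraction $2^{-n}$ of the period.

For $h\le\pi/2$ the triangle $\Delta_h=(1-d/h)_+$ has non-negative Fourier coefficients, so $\|\Delta_h\|_W=\Delta_h(0)=1$. A *probe at level* $y\ge0$ is the shot of Lemma 2 for $\Delta_{h_y}$, with a fresh draw of the scale. It *clicks* if the outcome is $-1$, which has probability
$$p_y(t)=\tfrac12\min(1,2^{\,y-t}).\tag{2}$$
Both $\ln p_y$ and $\ln(1-p_y)$ are 1-Lipschitz in $t$.

The second block is phase estimation with a tapered input state [20, 21].

**Lemma 3** (Phase estimation). *Let $v,k,\ell,N$ be positive integers with $\ell N\le2^k$. The $k$ gates with scales $v,2v,\dots,2^{k-1}v$ give an estimate $\hat\theta$ on a grid of spacing $2\pi2^{-k}$, such that a grid point at circular distance $z$ from $vx$ has probability at most $(\pi/Nz)^{2\ell}$.*

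*Proof.* Let $D(z)=N^{-1}\sum_{j=0}^{N-1}e^{ijz}$ and write $D(z)^\ell=\sum_{j=0}^{2^k-1}b_je^{ijz}$. The $b_j$ sum to 1, so $B=\sum_jb_j^2\ge2^{-k}$. Up to a global phase, the gates map $B^{-1/2}\sum_jb_j|j\rangle$ to $B^{-1/2}\sum_jb_je^{ijvx}|j\rangle$. A measurement in the Fourier basis returns $\hat\theta$ with probability $|D(vx-\hat\theta)|^{2\ell}/(2^kB)$. Finally, $|D(z)|\le\pi/(N|z|)$ for $|z|\le\pi$. ∎

### Proof of Theorem 1 (label bound)

*A two-constants inequality.* In this proof $\hat w(\xi)=(2\pi)^{-1/2}\int w(x)e^{i\xi x}dx$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. Let $w\in L^2$ vanish for $x<0$, let $\Omega\subset\mathbb R$ have finite measure, and let $0<\eta<1$ and $K>0$. Then
$$\int_0^\infty e^{-2Kx}|w|^2dx\le\eta^{-|\Omega|/(\pi K)}\Big(\eta\|w\|_2^2+\int_{\mathbb R\setminus\Omega}|\hat w|^2d\xi\Big).\tag{3}$$

To see this, let $\beta$ be the Poisson integral of $1_\Omega$ in the upper half-plane, and let $O$ be an analytic function there with $|O|^2=\eta^{\beta}$. The function $\hat w$ lies in the Hardy space $H^2$, and so does $O\hat w$, because $|O|\le1$. The $L^2$ norm of an $H^2$ function on a horizontal line is at most that of its boundary values [22]. On the boundary, the squared norm of $O\hat w$ is at most the bracket in (3). On the line at height $K$ we have $\beta\le|\Omega|/(\pi K)$, and $\hat w(\xi+iK)$ is the transform of $e^{-Kx}w$. Plancherel's theorem gives (3).

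*Application to the amplitudes.* Sums over $r$ now run over the refined records with output $+1$. Put $\rho(x)=\sum_r|a_r(x)|^2$. Then $0\le\rho\le1$ on all of $\mathbb R$, and
$$\int_{-\pi}^0\rho\,dx+\int_0^\pi(1-\rho)\,dx=2\pi\delta .\tag{4}$$
Set $\eta=e^{-2m}$ and $K=6m^22^m$. Let $w_r=e^{-2mx^2}a_r$, and split it as $w_r^++w_r^-$ according to the sign of $x$. By (4),
$$\sum_r\|w_r^+\|_2^2\le1,\qquad \sum_r\|w_r^-\|_2^2\le2\pi\delta+\int_\pi^\infty e^{-4mx^2}dx\le2\pi\delta+\eta .$$

Let $\Omega_r$ be the union over $u$ of the intervals $[\lambda_{r,u}-4m,\lambda_{r,u}+4m]$, so that $|\Omega_r|\le8m2^m$. The Gaussian $e^{-2mx^2}$ has transform $(4m)^{-1/2}e^{-\xi^2/8m}$, whose square has integral at most $e^{-4m}$ over $|\xi|>4m$. The triangle inequality, Cauchy–Schwarz and Lemma 1 give
$$\sum_r\int_{\mathbb R\setminus\Omega_r}|\hat w_r|^2d\xi\le e^{-4m}\sum_r\Big(\sum_u|a_{r,u}|\Big)^2\le2^me^{-4m}\le\eta .$$

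Apply (3) to each $w_r^+$ with its own set $\Omega_r$. The prefactor is at most $e^{16/(6\pi)}<3$ for every $r$. Using $|\hat w_r^+|^2\le2|\hat w_r|^2+2|\hat w_r^-|^2$ and summing over $r$, we obtain
$$\int_0^\infty e^{-2Kx-4mx^2}\rho(x)\,dx\le12\pi\delta+15\eta .$$
On $[0,1/K]$ the exponential is at least $e^{-3}$, so by (4) the left side is at least $e^{-3}(1/K-2\pi\delta)$. Since $\eta K\to0$, it follows that $\delta\ge c/K$ for all $m$ from some $m_0$ on. A procedure with fewer gates is also an $m_0$-gate procedure, which covers the remaining $m$.

*Upper bound.* Use Lemma 3 with $v=1$, $k=m$, $\ell=2$ and $N=2^{m-1}$, and output $g(\hat\theta)$, with $+1$ at the jumps. An error requires $\hat\theta$ to lie at distance at least $d(x)$ from $x$. Summing over the grid bounds its probability by $\min(1,C(2^md(x))^{-3})$, whose mean is $O(2^{-m})$. ∎

### Proof of Theorem 2 (lower bounds)

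We prove (1). Let $\varepsilon=\|f-Ag\|$. This is positive because $f$ is continuous, and we may assume $\varepsilon<1$.

*Fixed scales.* On $L^2[0,\pi]$, the operator with kernel $f(x-y)$ has rank at most $3^m$ by Lemma 1. The operator with kernel $Ag(x-y)=A\operatorname{sign}(x-y)$ has the orthogonal eigenbasis $e^{ikx}$, $k$ odd, with eigenvalues $2A/(ik)$. Its $j$-th singular value is therefore at least $2A/j$. The squared Hilbert–Schmidt distance between the two operators is at most $2\pi^2\varepsilon^2$. By the Eckart–Young theorem it is at least $\sum_{j>3^m}4A^2/j^2\ge2A^23^{-m}$. This is the first bound.

*A functional that detects the jump.* Define
$$H(f)=\operatorname*{ess\,sup}_{\tau\in\mathbb R}\Big|\sum_\omega c_\omega\operatorname{sign}(\omega-\tau)\Big|,\qquad L_af=\int_0^a\Big(1-\frac xa\Big)\frac{f(x)-f(-x)}x\,dx .$$
Let $k_a(\tau)=(1-\cos a\tau)/(\pi a\tau^2)$, an even probability density. Then
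$$L_ae^{i\omega x}=i\pi\int k_a(\tau)\operatorname{sign}(\omega-\tau)\,d\tau ,$$
because both sides vanish at $\omega=0$ and have derivative $2\pi ik_a(\omega)$. Hence $|L_af|\le\pi H(f)$.

For $0<\gamma<1$, subtracting $L_\gamma$ from $L_1$ gives
$$\Big|\int_0^1w_\gamma(x)\,\big(f(x)-f(-x)\big)\,dx\Big|\le2\pi H(f),\qquad w_\gamma(x)=\frac1{\max(x,\gamma)}-1 .\tag{5}$$
Here $\int_0^1w_\gamma=\ln(1/\gamma)$ and $\int_0^1w_\gamma^2\le2/\gamma$. Take $\gamma=\varepsilon^2$. With $Ag$ in place of $f$, the integral in (5) equals $4A\ln(1/\varepsilon)$. By Cauchy–Schwarz, this replacement changes it by at most $\sqrt{2\pi}\,\varepsilon\sqrt{4/\gamma}<2\pi$. Therefore
$$\ln(1/\varepsilon)\le\frac{\pi}{2A}\big(H(f)+1\big).\tag{6}$$

*Adaptive scales.* Lemma 1 gives $H(f)\le2^m$, and (6) gives the third bound.

*Random scales.* We show that $H(f)\le Cm\log(m+1)$. By convexity it suffices to treat a fixed list $s$. Let $\tau$ differ from every $\nu\cdot s$ with $\nu\in\{0,\pm1\}^m$, and put $\sigma_\nu=\operatorname{sign}(\nu\cdot s-\tau)$.

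As in [15], consider the inequalities $\sigma_\nu(\nu\cdot z-z_0)\ge1$ in the $m+1$ unknowns $(z_0,z)$. A multiple of $(\tau,s)$ satisfies them, and their matrix has full column rank, so the feasible polyhedron has a vertex. All coefficients lie in $\{0,\pm1\}$. By Cramer's rule, clearing the denominator of the vertex gives an integer solution with entries of modulus at most $(m+1)!$.

For this solution, $U(\theta)=e^{-iz_0\theta}\Phi(z_1\theta,\dots,z_m\theta)$ is a trigonometric polynomial of degree at most $M=(m+2)!$, and $|U|\le1$. Moreover
$$\sum_\nu\sigma_\nu\Phi_\nu=\sum_{|k|\le M}\operatorname{sign}(k)\,\hat U(k).$$
The kernel $\sum_{|k|\le M}\operatorname{sign}(k)e^{-ik\theta}$ has modulus at most $C\min(M,1/|\theta|)$ on $[-\pi,\pi]$. The right side is therefore $O(\log M)=O(m\log(m+1))$, and (6) gives the second bound. ∎

### Proof of Theorem 2 (upper bounds)

*Fixed scales.* The classifier of Theorem 1 has $\|f-g\|^2\le4\delta=O(2^{-m})$. Multiply its output by $A$.

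*Reduction to a small exact signal.* In the other two cases we construct, for each $n\ge2$, a procedure with output $\pm1$ and
$$f(x)=\kappa\,g(x)\quad\text{whenever }t(x)\le n,\tag{7}$$
where $\kappa>0$ is an absolute constant. On these inputs, the majority of an odd number of independent runs has mean exactly $A'g(x)$. The number $A'$ does not depend on $x$ or $n$, and it tends to 1 as the number of runs grows.

A number of runs depending only on $A$ thus gives $A'\ge A$, and we multiply the output by $A/A'$. The resulting mean equals $Ag$ outside a fraction $2^{-n}$ of the period, so its RMS error is at most $2^{1-n/2}$. We take $n=\lceil2\log_2(2/\varepsilon)\rceil$. It remains to achieve (7) with $O(\log n)$ gates for adaptive scales and $O(n/\log n)$ gates for random scales.

*Adaptive scales: finding the level.* Let $0\le t\le n$. A *comparison at* $y\ge0$ runs $C_0$ probes at level $y$. It answers "below" if more than $3/8$ of them click, and "above" otherwise. At $y<0$ it answers "above" without using a gate.

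Call the answer *wrong* if it is "above" while $y\ge t$, or "below" while $y\le t-1$. By (2) the click probability is $1/2$ in the first case and at most $1/4$ in the second. For a large constant $C_0$, each answer is therefore wrong with probability at most $1/40$, conditionally on the past.

Start with the weight function $w=1$ on $[-2,n+1]$. In each of $Q$ rounds, with $Q$ odd, compare at the point $y$ that halves the total weight. Multiply $w$ by $3/2$ on the side of $y$ named by the answer and by $1/2$ on the other side. The total weight remains $n+3$. Let $Y$ be the median of the $Q$ comparison points. We claim that
$$\Pr[\,|Y-t|>2\,]\le e^{-Q/800}\qquad\text{if }Q\ge14\ln(n+3).\tag{8}$$

Let $\Psi$ be the integral of $\ln w$ over $[t-2,t-1]\cup[t,t+1]$. Initially $\Psi=0$, and Jensen's inequality gives $\Psi\le2\ln(n+3)$ throughout. Each round changes $\Psi$ as follows.

- If the answer is not wrong and $y\notin[t-2,t+1]$, both intervals lie on the named side, and $\Psi$ increases by $\ln(9/4)$.
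- If the answer is not wrong and $y\in[t-2,t+1]$, one whole interval lies on the named side, and $\Psi$ changes by at least $\ln(3/4)$.
- A wrong answer lowers these bounds by at most $2\ln3$.

Suppose that at most $Q/20$ answers are wrong and that at least half the comparison points lie outside $[t-2,t+1]$. Then
$$\Psi\ge Q\big(\tfrac12\ln\tfrac{27}{16}-\tfrac1{10}\ln3\big)>Q/7\ge2\ln(n+3),$$
a contradiction. So $Y\in[t-2,t+1]$ unless more than $Q/20$ answers are wrong. Their number is dominated by a binomial variable with mean $Q/40$, and Hoeffding's inequality gives (8).

*Adaptive scales: cancelling the failures.* Choose $Q=O(\log n)$ satisfying the condition in (8) and also $(C_0Q+1)e^{-Q/800}\le1/2$. Let $\sigma$ run over the finitely many click patterns of the search, with results $Y_\sigma$ and probabilities $P_\sigma(t)$. Each $P_\sigma$ is a product of at most $C_0Q$ factors $p_y$ or $1-p_y$, so $|P_\sigma'|\le C_0QP_\sigma$ almost everywhere.

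Let $\chi$ equal 1 on $[-2,2]$, vanish outside $[-3,3]$ and be linear in between. Put
$$S(t)=\sum_\sigma P_\sigma(t)\,\chi(t-Y_\sigma).$$
Then $1-S=\sum_\sigma P_\sigma(t)(1-\chi(t-Y_\sigma))$. Only patterns with $|t-Y_\sigma|>2$ contribute to this sum or, almost everywhere, to its derivative. By (8), $S\ge1/2$ and $|S'|\le1/2$ on $[0,n]$.

Define
$$\phi_\sigma(x)=\frac{g(x)\,\chi(t(x)-Y_\sigma)}{S(\min(t(x),n))}.$$
This function vanishes near the jumps, is bounded by 2, and has derivative at most 4 in modulus with respect to $t$. It is supported in $h/64\le d\le h$, where $h=h_{\max(Y_\sigma-3,\,0)}$. Since $|t'(x)|=1/(d(x)\ln2)$, its Lipschitz constant is at most $400/h$. Lemma 2(ii) gives $\|\phi_\sigma\|_W\le1200$.

After observing $\sigma$, output the result of the shot of Lemma 2(i) for $\phi_\sigma/1200$. For $t\le n$ the mean is $\sum_\sigma P_\sigma\phi_\sigma/1200=g/1200$. This is (7), with at most $C_0Q+1=O(\log n)$ one-gate shots.

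*Random scales: a coarse scan.* Let $q\ge17$ be prime, $N=q^2$ and $b=\lfloor\frac14\log_2q\rfloor$. Probe once at each of the levels $b,2b,\dots,Nb$, and select the least $i$ whose probe clicks. If none clicks, output a fair sign. Index $i$ is selected with probability
$$P_i(t)=p_{ib}(t)\prod_{1\le j<i}\big(1-p_{jb}(t)\big).$$

The hat functions $\chi_i(t)=(1-|t/b-i+1|)_+$, $1\le i\le N$, sum to 1 on $[0,(N-1)b]$. On the support $(i-2)b\le t\le ib$ of $\chi_i$, equation (2) gives $p_{ib}=1/2$ and $\sum_{j\le i-3}p_{jb}\le1/2$. The factors with $j=i-1$ and $j=i-2$, where present, are each at least $1/2$. On this support, therefore,
$$P_i\ge\tfrac1{16},\qquad |(\ln P_i)'|\le2\sum_{j<i}p_{jb}\le3 .$$

Put $\phi_i=g\,\chi_i(t)/P_i(t)$, so that $\sum_iP_i\phi_i=g$ for $t\le(N-1)b$. The function $\phi_i$ is odd, changes sign under $x\mapsto x+\pi$, and is bounded by 16. It is supported in $4^{-b}h\le d\le h$, where $h=h_{\max((i-2)b,\,0)}$. Its derivative with respect to $t$ is at most 64 in modulus, so its Lipschitz constant in $x$ is at most $100\cdot4^b/h$.

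*Random scales: reading the sign.* We factorise $\phi_i(x)=T(x)G(v_ix)$. For $i\le2$ take $T=1$, $v_i=1$ and $G=\phi_i$. For $i\ge3$ we have $h\le\pi/4$, and we make the following choices.

- Let $v_i$ be the largest odd integer with $v_ih\le\pi/4$.
- Let $T=2\Delta_{2h}-\Delta_h$, which equals 1 for $d\le h$ and 0 for $d\ge2h$.
- Let $G(\theta)=\phi_i(\theta/v_i)$ for $|\theta|\le\pi/2$, extended by $G(\theta+\pi)=-G(\theta)$.

The extension is continuous because $G(\pm\pi/2)=0$. Since $v_i$ is odd, $G(v_ix)=\phi_i(x)$ wherever $d\le2h$, which proves the factorisation. In all cases $\|T\|_W\le3$, $|G|\le16$ and $v_ih\ge\pi/12$. Hence $|G'|\le400\cdot4^b\le400\sqrt q$.

Let $G_q(\theta)=\sum_{|k|\le q}(1-\frac{|k|}{q+1})\hat G(k)e^{ik\theta}$ be the Fejér mean of $G$. By Cauchy–Schwarz,
$$\|G-G_q\|_W\le\Big(\sum_{k\ne0}\min\big(k^{-2},(q+1)^{-2}\big)\Big)^{1/2}\|G'\|\le\frac2{\sqrt q}\,\|G'\|\le800 .$$
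Lemma 2 supplies signs $\xi_1$ and $\xi_2$ with means $T(x)/3$ and $(G-G_q)(v_ix)/800$, from one gate each.

A third sign $\xi_3$, with mean $G_q(v_ix)/16$, needs a $Z$ rotation of scale $v_i$ on each of $q$ qubits. Start from the uniform superposition of the states $|k\rangle=|1^k0^{q-k}\rangle$, $0\le k\le q$. The rotations give $|k\rangle$ the relative phase $e^{ikv_ix}$. The Hermitian Toeplitz matrix $O_{kl}=\hat G(l-k)/16$ has norm at most $\sup|G|/16\le1$, and its expectation is $G_q(v_ix)/16$. Measuring the effects $(I\pm O)/2$ gives $\xi_3$.

Generate the three signs independently. Output $\xi_1\xi_2$ with probability $800/816$ and $\xi_1\xi_3$ otherwise. Given $i$, the mean is $\phi_i/2448$, so (7) holds for $t\le(N-1)b$.

*Random scales: the list.* Draw in advance, independently, the scales of the $N$ probes and those of $\xi_1$ and $\xi_2$ for every $i$. This gives $3N$ entries. For $\xi_3$ we use an affine-plane code of the kind studied in [17]. Place $v_1,\dots,v_N$ on the points of $\mathbb F_q^2$. Add to the list these $q^2$ integers, together with their integer sums along each of the $q^2$ non-vertical lines.

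Once $i$ is selected, assign one qubit to each of the $q$ non-vertical lines through its point. Apply to that qubit the gate of the line. Then apply the gates of the other $q-1$ points of the line, conjugated by $X$ to reverse their sign. The net rotation has scale $v_i$. Distinct lines through the point share no other point, so no entry is used twice.

The list has $5q^2$ entries and covers the levels up to $(q^2-1)b=\Theta(q^2\log q)$. By Bertrand's postulate we can reach level $n$ with $q^2=O(n/\log n)$. ∎

### Proof of Corollary 1 (margin)

For the upper bounds, use (7) with $n=\lceil\log_2(\pi/2\gamma)\rceil$ and take the majority of a constant number of runs. Conversely, success implies $f(x)-f(-x)\ge2/3$ on $[\gamma,1]$. The integral in (5) is then at least $\frac23(\ln(1/\gamma)-1)-2$, so $H(f)=\Omega(\log(1/\gamma))$. The two bounds on $H(f)$ proved above complete the argument. ∎

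### Proof of Theorem 3 (full height)

*Lower bound.* Replace the output $F$ by a random sign with mean $F$. Its label error is half the mean of $|f-g|$, which is at most $\|f-g\|/2$. Apply Theorem 1.

*Upper bound.* Let $m$ be large, and put
$$\Gamma=\lceil m^{1/3}\rceil,\quad J=\lceil2m/\Gamma\rceil,\quad R=(2\Gamma+1)\Gamma,\quad k=R+4+\lceil\log_2m\rceil,\quad Q=m-k .$$
Start at level $J\Gamma$ and probe repeatedly, lowering the level by $\Gamma$ after each click. Stop on reaching level 0 or after $Q$ probes, and let $Y$ be the final level. Fix an input with $t\le2m$.

If $Y>t$, then all $Q$ probes were made at levels above $t$, where the click probability is exactly $1/2$, and fewer than $J$ of them clicked. Hence
$$\Pr[Y>t]\le2^{-Q}(m+1)^J=2^{-m+O(m^{2/3}\log m)} .$$

Let $y_0$ be the largest multiple of $\Gamma$ not exceeding $t$. If $Y\le t-R$, a click occurred at each level $y_0-j\Gamma$ with $1\le j\le2\Gamma$. Given that this level is reached, (2) bounds the probability of a click there by $m2^{-j\Gamma}$. Hence
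$$\Pr[Y\le t-R]\le m^{2\Gamma}2^{-2\Gamma^3}\le2^{-m}.$$

Now let $v$ be the largest odd integer with $vh_Y\le\pi/2$, so that $vh_Y>\pi/6$. Use the remaining $k$ gates for Lemma 3 with $\ell=m$ and $N=2^{R+4}$, and output $g(\hat\theta)$.

Outside the two events above, $2^{-R}h_Y<d(x)\le h_Y$. Then $g(vx)=g(x)$ and $d(vx)=v\,d(x)>2^{-R-1}$. Every grid point that gives the wrong label has probability at most $(\pi/8)^{2m}\le4^{-m}$, and there are at most $2^m$ grid points.

Thus $|f(x)-g(x)|\le2^{-m+O(m^{2/3}\log m)}$ whenever $t\le2m$. The other inputs form a fraction $4^{-m}$ of the period and add at most $2^{1-m}$ to the RMS error. ∎

### Size of the scales

Lemma 2 draws scales from distributions of unbounded support. If $\phi$ has Lipschitz constant $L$, Cauchy–Schwarz bounds the probability of drawing $|k|>\Lambda$ by $L\sqrt{2/\Lambda}$. In the constructions for error $\varepsilon$, every such $L$, every other scale and the number of draws are at most polynomial in $1/\varepsilon$. Replacing draws above a suitable $\Lambda=\varepsilon^{-O(1)}$ by 0 therefore changes $f$ by at most $\varepsilon$ everywhere. The upper bounds of Theorems 2 and 3 thus hold with integer scales of polynomial size.
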